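# On the Fragility of Spectral Representations in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The top $k$ left singular vectors of the successor representation are a standard choice of state features. The number of samples they need is governed by their effective dimension, which lies between $k$ and the number of states $S$. For the uniform policy on a torus it is of order $k$. We ask whether this survives a small change of policy. If the logits of the policy receive small independent Gaussian noise of size $\varepsilon$, we show that the effective dimension on the two-dimensional torus becomes $k+\varepsilon^4S\log S$. Our upper and lower bounds match up to constants, outside a narrow window around $\varepsilon=S^{-1/4}$. We find the corresponding law in every dimension, and show that the effect disappears from dimension four onwards. In lower dimensions the singular vectors localize, in mazes as well as on the torus, and become nearly orthogonal to every bounded value function. Finally, we show that rescaling the columns of the successor representation restores an effective dimension of order $k$ for every soft policy on the torus.

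## 1 INTRODUCTION

A state representation should approximate value functions well, and should allow them to be estimated from few samples. A common construction takes the top left singular vectors of the successor representation (SR; Dayan, 1993). These features also arise when a network is trained by Monte Carlo regression on many random rewards (Le Lan et al., 2023).

Le Lan et al. (2022) bounded the excess risk of a representation in terms of its *effective dimension*. They proved that the SR of the uniform walk on a one-dimensional torus has the smallest possible effective dimension. Numerically, they found the same for the two-dimensional torus, and markedly worse behaviour for an open room. Since then, Dubail et al. (2025) have controlled a related quantity for time-shifted successor measures, and Giorgi et al. (2026) have bounded the approximation error of Laplacian features under non-uniform policies.

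The SR depends on the policy as well as the environment, and an agent's policy is seldom exactly uniform. *How much can the policy change before the representation stops generalizing?* To our knowledge this question has not been studied. On the two-dimensional torus, standard eigenvector perturbation bounds only cover changes smaller than the spectral gap, which is of order $1/S$.

Our first result answers the question for random changes of policy (Section 3). On the torus of dimension $d\le3$, the effective dimension stays of order $k$ until the noise reaches about $S^{-(4-d)/(4d)}$, and then grows at a rate that we determine up to constants. A lower bound of the same order, up to logarithms, holds in every gridworld of dimension at most three. The damage is not confined to a risk bound: the features fail to approximate even a constant value function.

The same mechanism shows that in two dimensions, changing the policy at a single state can raise the effective dimension to order $S$. It also separates the open room from the torus (Section 3.2). In Section 4 we remove the mechanism by a rescaling.

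## 2 BACKGROUND

A *gridworld of dimension $d$* is a connected graph on a set $\mathcal S\subseteq(\mathbb Z/L\mathbb Z)^d$ of $S$ states, in which each edge is a loop or joins two lattice neighbours. We write $x\sim y$ for adjacency and measure distances in the ambient lattice. Open rooms, the four-room domain and mazes are examples. The *torus* has all $S=L^d$ states, all lattice edges and no loops.

An action selects an edge, so a policy is a stochastic matrix $P$ supported on edges. It is *$\kappa$-soft* if $P(x,y)\ge\kappa>0$ whenever $x\sim y$. For a discount factor $\gamma\in(0,1)$, the SR is $\Psi=(I-\gamma P)^{-1}$, and a reward vector $r$ has value function $V=\Psi r$.

We write $\|\cdot\|$ for the Euclidean norm, $\|V\|_{S,2}^2=\|V\|^2/S$, and
$$|\nabla f|(x)^2=\sum_{y\sim x}(f(x)-f(y))^2,\qquad \mathcal D(f)=\sum_x|\nabla f|(x)^2 .$$
Positive constants $c,C$ may change from line to line. They depend only on $d,\gamma,\kappa$ and on any parameters shown as subscripts. We assume that $S$ is large in terms of all these quantities.

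### 2.1 Effective Dimension

Let $\Pi_\Phi$ be the orthogonal projector onto the columns of a feature matrix $\Phi$ of rank $k$. Its effective dimension is
$$d_{\rm eff}(\Phi)=S\max_x\|\Pi_\Phi e_x\|^2\in[k,S].$$
The risk bound of Le Lan et al. (2022) for least squares on uniformly sampled states requires on the order of $d_{\rm eff}(\Phi)\log k$ samples. For any sample size, the excess risk is at least the approximation error $\|V-\Pi_\Phi V\|^2_{S,2}$.

Let $F_k=(f_1,\dots,f_k)$ hold the top $k$ left singular vectors of $\Psi$, with ties broken arbitrarily. Then $d_{\rm eff}(F_k)=S\max_x\sum_{i\le k}f_i(x)^2$, which is nondecreasing in $k$.

### 2.2 Noisy Policies

For a soft policy, $f_1$ is the positive Perron vector of $\Psi\Psi^\top$. It is constant, or equivalently $d_{\rm eff}(F_1)=1$, exactly when $P$ is doubly stochastic. We therefore start from a $\kappa$-soft, doubly stochastic policy $P_0$. One example chooses a direction uniformly and stays in place when it meets a wall. We add noise to the logits:
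$$P(x,y)=\frac{P_0(x,y)e^{\varepsilon\omega_{xy}}}{\sum_{z\sim x}P_0(x,z)e^{\varepsilon\omega_{xz}}}.$$
The $\omega_{xy}$ are independent standard Gaussians, indexed by ordered pairs $x\sim y$. Throughout,
$$0<\varepsilon\le c_0/\log S,$$
where $c_0\le1$ is a small enough constant. With high probability, every transition probability, singular value and bounded-reward value function then changes by $o(1)$.

## 3 CHARACTERIZING THE EFFECT OF POLICY NOISE

We begin with the torus. Define
$$N=S\,(\varepsilon^4\log S)^{d/(4-d)}\quad\text{for }d\le3,\qquad N=0\quad\text{for }d\ge4 .$$

**Theorem 1 (Effective dimension).** *Let $P_0$ be the uniform policy on the $d$-dimensional torus.*

*(a) With probability at least $1-S^{-5}$, we have $d_{\rm eff}(F_k)\le C(k+N)$ for all $k$.*

*(b) Fix $a,\delta\in(0,1)$ and suppose $N\ge S^a$. With probability at least $1-\delta$, we have $d_{\rm eff}(F_k)\ge c_{a,\delta}(k+N)$ for all $k$.*

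*Proof.* See Appendices A.3 and A.4. ∎

When $N\le1$, the lower bound follows from $d_{\rm eff}(F_k)\ge k$. The resulting laws are as follows.

| Dimension | Order of $d_{\rm eff}(F_k)$ | Critical noise, up to logarithms |
|---|---|---|
| 1 | $k+\varepsilon^{4/3}S\log^{1/3}S$ | $S^{-3/4}$ |
| 2 | $k+\varepsilon^{4}S\log S$ | $S^{-1/4}$ |
| 3 | $k+\varepsilon^{12}S\log^3S$ | $S^{-1/12}$ |
| $\ge4$ | $k$ | none in our range |

The next result needs no symmetry. It also covers the window $1<N<S^a$ up to logarithms.

**Theorem 2 (Localization).** *Let $P_0$ be any $\kappa$-soft doubly stochastic policy on any gridworld of dimension $d\le3$. Put $\ell_1=(\varepsilon^{-4}\log S)^{1/(4-d)}$ and fix $\delta\in(0,1)$. For each $k$, with probability at least $1-\delta$,*
$$d_{\rm eff}(F_k)\ge c_\delta\,\frac{S}{\ell_1^d}\qquad\text{and}\qquad \|\Pi_{F_k}V\|_{S,2}^2\le C_\delta\,\frac{k(\ell_1\log S)^d}{S}\,\|V\|_\infty^2\quad\text{for all }V\in\mathbb R^{\mathcal S}.$$

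*Proof.* See Appendix A.4. ∎

In the plane, $o(\varepsilon^4S/\log^3S)$ features therefore do asymptotically no better than predicting zero, for every bounded reward and any amount of data. As an example, take $\varepsilon=S^{-1/100}$ and a constant reward. Without noise, one feature represents the value function exactly. With noise, $S^{0.95}$ features capture a vanishing fraction of it.

The closest mathematical results concern the Schrödinger operator with a white-noise potential. Its lowest eigenvalues were determined asymptotically by Chouk and van Zuijlen (2019) and Hsu and Labbé (2021), and its one-dimensional eigenfunctions by Dumaz and Labbé (2017). Our length scale agrees with theirs for a potential of strength $\varepsilon^2$. Those results do not apply here, since our operator depends on the noise nonlinearly and non-monotonically, and the effective potential appears only at second order. Marchetti and Simons (2001) give a physics treatment of spectral tails under random drift.

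### 3.1 The Mechanism

Put $h=\gamma/(1-\gamma)$ and
$$A=I+h(I-P),\qquad H=A^\top A .$$
Since $A^{-1}=(1-\gamma)\Psi$, the $f_i$ are the eigenvectors of $H$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. Our proofs rest on the following version of the ground-state transform.

**Lemma 1.** *Let $m,u$ be positive vectors, let $H_m=A^\top{\rm diag}(m)A$, and let $f=ug$ entrywise. Then*
$$\begin{aligned}\langle f,H_mf\rangle={}&\sum_x\frac{(H_mu)(x)}{u(x)}f(x)^2+h\sum_{x,y}m(x)(Au)(x)P(x,y)u(y)\big(g(x)-g(y)\big)^2\\&+h^2\sum_xm(x)\Big(\sum_yP(x,y)u(y)\big(g(x)-g(y)\big)\Big)^2 .\end{aligned}$$

Let $w=P^\top\mathbf 1-\mathbf 1$ be the excess inflow into each state, so that $H\mathbf 1=\mathbf 1-hw$. Taking $m=u=\mathbf 1$ gives
$$Q(f):=\langle f,(H-I)f\rangle=\mathcal K(f)-h\sum_xw(x)f(x)^2. \tag{1}$$
Here $0\le\mathcal K\le(h+h^2)\mathcal D$, and $\mathcal K\ge h\kappa\mathcal D$ for a $\kappa$-soft policy. The singular vectors thus trade smoothness against an attraction to states with excess inflow.

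This suggests a heuristic for the exponents. The vector $w$ is a discrete divergence, so its first-order effect largely cancels. By adapting to $w$ locally, a vector still lowers $Q$ by order $\varepsilon^2$. Over a cube of side $\ell$ this gain fluctuates by $\varepsilon^2\ell^{-d/2}$, and by $\sqrt{\log S}$ times more in the best cube. Confinement to the cube costs $\ell^{-2}$. The two balance when $S/\ell^d=N$.

### 3.2 Illustrative Examples

Randomness is not needed for the effect to appear.

**Lemma 2.** *There is a constant $c_*>0$ with the following property. Let $P$ be any policy on a gridworld with $w\ne0$. Suppose that $\chi:\mathcal S\to[0,1]$ equals $1$ within distance $2$ of the support of $w$, and that $\mathcal D(\chi)\le c_*\|w\|^2$. Then some $f$ with $|f|\le C\chi$ has $Q(f)\le-c\|w\|^2$, and*
$$d_{\rm eff}(F_1)\ge cS\,\frac{\|w\|^2}{\|w\|_1\|\chi\|^2}.$$

**One state.** Let $d\le2$, and change a doubly stochastic policy at a single state $x_0$ by a fixed nonzero vector. This vector is $w$. Let $\chi$ be $\log(R/{\rm dist}(x,x_0))/\log(R/3)$, clipped to $[0,1]$. Then $\mathcal D(\chi)\le C/\log R$ and $\|\chi\|^2\le CR^2$. Taking $R$ large in terms of $w$ gives $d_{\rm eff}(F_k)\ge c_wS$ for every $k$. This is an analogue of weak-coupling bound states in low dimensions (Simon, 1976).

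**The open room.** Consider the walk on a $\sqrt S\times\sqrt S$ grid that moves to a uniformly chosen neighbour, as in the open room described by Le Lan et al. (2022). Here $w$ vanishes beyond distance $1$ from the outer ring, and equals $-1/12$ on that ring away from the corners. Let $\chi$ equal $1$ within distance $3$ of the ring and fall linearly to $0$ over $R$ further steps. Then $\mathcal D(\chi)\le C\sqrt S/R$ and $\|\chi\|^2\le CR\sqrt S$. A large constant $R$ gives $d_{\rm eff}(F_1)\ge c\sqrt S$.

If instead a blocked move leaves the agent in place, products of cosines form a singular basis, for which $d_{\rm eff}(F_k)\le4k$. In a large room, the convention at the walls therefore changes the order of the effective dimension.

## 4 A STABLE NORMALIZATION

Lemma 1 shows how to remove the attraction in (1). Let
$$m=(1-\gamma)\Psi^\top\mathbf 1,$$
so that $m/S$ is the discounted occupancy from a uniform start. Let $\tilde F_k$ hold the top $k$ left singular vectors of $\Psi\,{\rm diag}(m)^{-1/2}$. This rescaling is familiar from correspondence analysis and from the study of coherent sets (Froyland et al., 2010). For the SR it gives a guarantee that is uniform over policies.

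**Theorem 3.** *For every $\kappa$-soft policy on the torus of any dimension $d$, the first column of $\tilde F_k$ is constant and $d_{\rm eff}(\tilde F_k)\le Ck$ for all $k$. If $|r(x)-r(y)|\le1/L$ whenever $x\sim y$, then $V=\Psi r$ satisfies*
$$\|V-\Pi_{\tilde F_k}V\|_{S,2}^2\le Ck^{-2/d}.$$

*Proof.* See Appendix B. ∎

Neither bound depends on $S$, and the policy need not be random or close to uniform.

## 5 CONCLUSION

In gridworlds of dimension at most three, the good generalization of the SR's singular vectors relies on a balance of inflows that vanishingly small noise destroys. We determined the size of this effect, and showed that on the torus a rescaling by discounted occupancy removes it.

Our results hold for fixed $\gamma$ and large $S$. We have not tracked the dependence on the horizon or run experiments, and we make no claim about domains that are small relative to the horizon. Noise of constant size, and base policies that are not doubly stochastic, remain open.

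## A PROOFS FOR SECTION 3

### A.1 Preliminaries

The matrix $H$ has bounded entries, which vanish beyond distance $2$. Entrywise, $A^{-1}\ge(1-\gamma)I$ and $|Af|\le|f|+h|\nabla f|$. Since $Q(\mathbf 1)=0$, we have $\lambda_1\le1$.

Write $\Delta=P-P_0$ and $\omega_x=(\omega_{xy})_y$. Row $x$ of $\Delta$ depends only on $\omega_x$ and vanishes at $\omega_x=0$. Its first and second derivatives are bounded by $C\varepsilon$ and $C\varepsilon^2$. Any matrix $Z$ supported on edges with zero row sums, such as $\Delta$ or one of its derivatives, satisfies
$$|Zf(x)|\le C\max_y|Z(x,y)|\;|\nabla f|(x). \tag{2}$$
With the subscript $0$ referring to $P_0$, we have
$$Q(f)=Q_0(f)-2h\langle A_0f,\Delta f\rangle+h^2\|\Delta f\|^2,\qquad Q_0(f)\ge h\kappa\mathcal D(f). \tag{3}$$

We use two facts about a standard Gaussian vector $\omega\in\mathbb R^n$ (Laurent and Massart, 2000; Maurey, 1991). For $t>0$ and measurable $\Gamma$,
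$$\mathbb P\big(\|\omega\|^2\ge n+2\sqrt{nt}+2t\big)\le e^{-t}, \tag{4}$$
$$\mathbb P\big({\rm dist}(\omega,\Gamma)\ge t\big)\le e^{-t^2/4}/\mathbb P(\Gamma). \tag{5}$$

**Proof of Lemma 1.** Let $b=Au$. Then
$$\begin{aligned}(Af)(x)&=b(x)g(x)+h\sum_yP(x,y)u(y)\big(g(x)-g(y)\big),\\ A(ug^2)(x)&=b(x)g(x)^2+h\sum_yP(x,y)u(y)\big(g(x)^2-g(y)^2\big).\end{aligned}$$
Square the first line and subtract $b(x)$ times the second. Multiplying by $m(x)$ and summing over $x$ gives the last two terms of the lemma. The subtracted quantity sums to $\langle H_mu,ug^2\rangle$, which is the first term. ∎

**Proof of Lemma 2.** Since $\sum w\chi^2=\sum w=0$, equation (1) gives $Q(\chi)\le C\mathcal D(\chi)$. On the support of $w$ we have $(H-I)\chi=(H-I)\mathbf 1=-hw$. Hence
$$Q(\chi+tw)\le C\mathcal D(\chi)-2th\|w\|^2+Ct^2\|w\|^2 .$$
Choose a small constant $t$, and then $c_*$. The vector $f=\chi+tw$ has the stated properties, so $1-\lambda_1\ge c\|w\|^2/\|\chi\|^2$. On the other hand, (1) gives $1-\lambda_1=-Q(f_1)\le h\|w\|_1\|f_1\|_\infty^2$. ∎

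### A.2 A Comparison Lemma

A positive approximate eigenvector that is nearly constant controls the effective dimension for all $k$. The proof uses Nash's argument (see Diaconis and Saloff-Coste, 1996).

**Lemma 3.** *Let $P$ be $\kappa$-soft on the torus. Suppose that a number $E$ and all entries of $m$, $u$ and $Au$ lie in $[1/K,K]$. Suppose also that $Eu\le H_mu\le(E+\eta)u$ entrywise, with $\eta\ge0$. Let $(\lambda_i,f_i)$ be the eigenpairs of $H_m$ in increasing order. Then, with constants also depending on $K$:*

*(i) $c\mathcal D(f/u)\le\langle f,(H_m-E)f\rangle\le C\mathcal D(f/u)+\eta\|f\|^2$ for all $f$.*

*(ii) $\sum_{i:\lambda_i\le E+t}f_i(x)^2\le C(t^{d/2}+1/S)$ for all $x$ and $t>0$.*

*(iii) $d_{\rm eff}(f_1,\dots,f_k)\le C(k+S\eta^{d/2})$ for all $k$.*

*Proof.* Part (i) follows from Lemma 1.

For (ii), let $T=EH_m^{-1}$. This matrix is symmetric, has nonnegative entries, has spectrum in $(0,1]$, and satisfies $Tu\le u$. Put $g_j=(T^je_x)/u$ and $\alpha_j=\|T^je_x\|^2$. From $\langle u,T^je_x\rangle\le u(x)$ we get $\|g_j\|_1\le C$. As quadratic forms, $I-T^2\ge I-T\ge c(H_m-E)$. So (i) gives
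$$\alpha_j-\alpha_{j+1}\ge c\mathcal D(g_j).$$

For $1\le n\le L$, comparing $g$ with its average over translations by $\{0,\dots,n-1\}^d$ gives
$$\|g\|\le dn\sqrt{\mathcal D(g)}+n^{-d/2}\|g\|_1 .$$
Apply this to $g_j$ with $n=\lceil C\alpha_j^{-1/d}\rceil$, which is at most $L$ as long as $\alpha_j\ge C'/S$. We obtain $\alpha_j-\alpha_{j+1}\ge c\alpha_j^{1+2/d}$, so $\alpha_j^{-2/d}$ increases by at least a constant at each such step. Therefore $\alpha_j\le C(j^{-d/2}+1/S)$.

Since $\alpha_j=\sum_i(E/\lambda_i)^{2j}f_i(x)^2$, the choice $j=\lceil1/t\rceil$ proves (ii) for $t\le1$. For $t>1$ it is trivial.

By Fourier analysis, the form $\mathcal D$ has first eigenvalue $0$ and $k$-th eigenvalue of order $(k/S)^{2/d}$ for $k\ge2$. By (i) and the min-max principle, $\lambda_k\le E+\eta+C(k/S)^{2/d}$. Now (iii) follows from (ii). ∎

### A.3 Proof of Theorem 1(a)

For $0\le E<\lambda_1$, the matrix $G_E=(H-E)^{-1}=\sum_{j\ge0}E^jH^{-j-1}$ has nonnegative entries. Let $u_E=G_E\mathbf 1$, a landscape function in the sense of Filoche and Mayboroda (2012). We will raise $E$ in steps, using concentration at each step to show that $u_E$ stays nearly constant.

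Let $n=\lceil\log S\rceil$. Let $\Omega_K$ be the set of $\omega$ such that $\sum_{x\in I}\|\omega_x\|^2\le K^2\log S$ for every segment $I$ of $n$ consecutive states in the first coordinate direction. By (4), there is a constant $K_0$ with $\mathbb P(\Omega_{K_0})\ge1-S^{-10}$. For a large constant $M$, put
$$\eta_*=\max\{L^{-2},(M\varepsilon^4\log S)^{2/(4-d)}\}\quad(d\le3),\qquad\eta_*=L^{-2}\quad(d\ge4).$$
The next lemma bounds the sensitivity of $u_E$ to the noise through the Green function, in the spirit of Gloria and Otto (2011).

**Lemma 4.** *Suppose that $\omega\in\Omega_{K_0+10}$, $\frac12\le E<\lambda_1$ and $\eta\in(0,1]$, and that $u=\eta u_E$ has all entries in $[1/e,e]$. Then Lemma 3 applies with $m=\mathbf 1$ and with $e\eta$ in place of $\eta$, and $\lambda_1\ge E+\eta/e$. If also $\eta\ge\eta_*$, then for all $x$,*
$$\|\nabla_\omega\log u_E(x)\|\le\frac1{100\sqrt{\log S}} .$$

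*Proof.* The policy is $\kappa/2$-soft on $\Omega_{K_0+10}$. From $Hu=Eu+\eta\mathbf 1$ we get
$$(E+\eta/e)u\le Hu\le(E+e\eta)u.$$
Also $Au\le(1+h)u$ and $Au=A^{-\top}Hu\ge(1-\gamma)Eu$. These are the hypotheses of Lemma 3, and Lemma 1 gives the bound on $\lambda_1$.

*Step 1: coercivity.* On each segment $I$,
$$\max_If^2\le\frac2n\sum_If^2+2n\sum_I|\nabla f|^2.$$
Multiply by $\sum_I\|\omega_x\|^2$, sum over all segments, and divide by $n$. This gives
$$\sum_x\|\omega_x\|^2f(x)^2\le C\|f\|^2+C\log^2S\;\mathcal D(f).$$
By (2) and Cauchy–Schwarz,
$$|\langle A_0f,\Delta f\rangle|\le C\varepsilon\|f\|\sqrt{\mathcal D(f)}+C\varepsilon\log S\;\mathcal D(f).$$
Since $\varepsilon\log S\le c_0$, equation (3) yields
$$Q(f)\ge c\mathcal D(f)-C\varepsilon^2\|f\|^2. \tag{6}$$

*Step 2: the derivative.* Let $\psi=G_Ee_x$ and $\partial=\partial/\partial\omega_{yz}$. Then
$$\partial u(x)=-\langle(\partial A)\psi,Au\rangle-\langle A\psi,(\partial A)u\rangle .$$
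Only row $y$ of $\partial A$ is nonzero. So (2) and the boundedness of $u$ give
$$|\partial\log u(x)|\le C\varepsilon\big(|\nabla\psi|(y)+\psi(y)|\nabla u|(y)\big).$$
With $g=\psi/u$, every $y'\sim y$ satisfies
$$g(y)\big(u(y')-u(y)\big)=\psi(y')-\psi(y)-u(y')\big(g(y')-g(y)\big).$$
Hence $\|\nabla_\omega\log u(x)\|^2\le C\varepsilon^2(\mathcal D(\psi)+\mathcal D(g))$.

Now $\langle\psi,(H-E)\psi\rangle=\psi(x)$, so Lemma 3(i) gives $\mathcal D(g)\le C\psi(x)$. Since $E<1$, inequality (6) gives $\mathcal D(\psi)\le C\psi(x)+C\varepsilon^2\|\psi\|^2$. Therefore
$$\|\nabla_\omega\log u(x)\|^2\le C\varepsilon^2\psi(x)+C\varepsilon^4\|\psi\|^2. \tag{7}$$

*Step 3: the Green function.* The numbers $\psi(x)$ and $\|\psi\|^2$ equal $\sum_if_i(x)^2(\lambda_i-E)^{-p}$ for $p=1$ and $p=2$ respectively. By Lemma 3(ii) and $\eta\ge L^{-2}$, this sum is at most $C\int_{\eta/e}^\infty\min(t^{d/2},1)\,t^{-p-1}dt$. Thus
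$$\psi(x)\le C\begin{cases}\eta^{-1/2}&d=1,\\ \log S&d\ge2,\end{cases}\qquad\|\psi\|^2\le C\begin{cases}\eta^{-(4-d)/2}&d\le3,\\ \log S&d\ge4.\end{cases}$$
Using $\eta\ge\eta_*$ and $\varepsilon\log S\le c_0$, the right side of (7) is at most $C(c_0^{2/3}+M^{-1})/\log S$ in every dimension. Choose $M$ large and $c_0$ small. ∎

Call a pair $(E,\eta)$ *flat* if, with probability at least $1-S^{-6}$, we have $E<\lambda_1$ and $|\log(\eta u_E(x))|\le0.1$ for all $x$.

The pair $(\frac12,\frac12)$ is flat. Indeed, on $\Omega_{K_0}$ we have $\|w\|_\infty=o(1)$, so $\lambda_1>\frac12$ by (1). The identity $\mathbf 1=G_{1/2}(\frac12\mathbf 1-hw)$ and the nonnegativity of $G_{1/2}$ then give $\frac12u_{1/2}=1+o(1)$ uniformly.

**Lemma 5.** *If $(E,\eta)$ is flat, $E\ge\frac12$ and $\eta_*\le\eta\le1$, then $(E+\eta/4,\ \eta e^{-\mu})$ is flat for some $\mu\in[0.15,0.45]$.*

*Proof.* Put $E'=E+\eta/4$. Let $v(x)=\log(\eta u_{E'}(x))$, with $v=+\infty$ if $E'\ge\lambda_1$.

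On the event defining flatness, the symmetric nonnegative matrix $G_E$ has row sums between $e^{-0.1}/\eta$ and $e^{0.1}/\eta$. So $E'<\lambda_1$, and the series $u_{E'}=\sum_j(\eta/4)^jG_E^{j+1}\mathbf 1$ gives
$$\big(e^{0.1}-\tfrac14\big)^{-1}\le\eta u_{E'}\le\big(e^{-0.1}-\tfrac14\big)^{-1}.$$
Hence every $v(x)$ lies in $[0.15,0.45]$. Let $\Gamma$ be the intersection of this event with $\Omega_{K_0}$, so that $\mathbb P(\Gamma)\ge3/4$. By translation invariance the $v(x)$ have a common median $\mu$, which lies in $[0.15,0.45]$.

Consider a line segment in $\omega$-space that starts in $\Gamma$ and has length at most $10\sqrt{\log S}$. It stays in $\Omega_{K_0+10}$. As long as $\|v\|_\infty\le1$, Lemma 4 applies to $(E',\eta)$. It keeps $\lambda_1\ge E'+\eta/e$, and it bounds the total change of each $v(x)$ by $0.1$. So $\|v\|_\infty\le0.55$, and by continuity these bounds hold along the whole segment.

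Both $\Gamma\cap\{v(x)\le\mu\}$ and $\Gamma\cap\{v(x)\ge\mu\}$ have probability at least $1/4$. Applying (5) to each gives $\mathbb P(|v(x)-\mu|>0.1)\le8S^{-25}$. A union bound over $x$ completes the proof. ∎

Iterating Lemma 5 produces a flat pair with $E\ge\frac12$ and $\eta<\eta_*$. On its event intersected with $\Omega_{K_0}$, Lemmas 4 and 3(iii) give
$$d_{\rm eff}(F_k)\le C(k+S\eta_*^{d/2})\le C'(k+N)$$
for all $k$. This proves Theorem 1(a). ∎

### A.4 Proofs of Theorems 2 and 1(b)

We now work in the setting of Theorem 2. Fix a scale $\ell$ with $C_2/\varepsilon\le\ell\le L/10$, where $C_2$ is a large constant independent of $c_0$. In particular $\ell\ge\log S$.

**Boxes.** Choose points of $\mathbb Z/L\mathbb Z$ with consecutive gaps in $[\ell/2,\ell]$, and use their $d$-fold product as centres. A *box* $B$ is the intersection of $\mathcal S$ with the cube of radius $\ell$ about a centre, when this is nonempty. The boxes can be coloured with $J=J(d)$ colours so that boxes of the same colour are at distance greater than $2$.

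Let $\lambda_B$ be the minimum of $\langle f,Hf\rangle$ over unit vectors supported in $B$. It depends only on the $\omega_x$ within distance $1$ of $B$. For boxes at mutual distance greater than $2$, the $\lambda_B$ are therefore independent. By the min-max principle, if $k$ such boxes have $\lambda_B\le E$, then $\lambda_k\le E$.

Normalizing products of tent functions gives $C/\ell$-Lipschitz functions $\chi_B$, supported in $B$, with $\sum_B\chi_B^2=1$. For any $\phi$ and $f$,
$$\langle\phi f,H\phi f\rangle-\langle\phi^2f,Hf\rangle=-\frac12\sum_{x,y}H(x,y)f(x)f(y)\big(\phi(x)-\phi(y)\big)^2. \tag{8}$$
Summing over $\phi=\chi_B$ gives the IMS inequality (see Cycon et al., 1987):
$$\sum_B\langle\chi_Bf,H\chi_Bf\rangle\le\langle f,Hf\rangle+\frac\eta4\|f\|^2. \tag{9}$$
In this subsection $\eta=C_1\ell^{-2}$, for a suitable constant $C_1$.

The key step shows that the lower tail of $\lambda_B$ cannot fall off abruptly. We do this by dilating the noise, a device used by Klopp (1995) for non-monotone random operators and by Chatterjee (2019) for fluctuation bounds. Let $\Omega=\{\max_x\|\omega_x\|^2\le C\log S\}$, with $C$ chosen so that $\mathbb P(\Omega)\ge1-S^{-10}$.

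**Lemma 6.** *There is $\theta=C\varepsilon^4\log^2S$ such that $X_B=1-\theta-\lambda_B$ satisfies, for all $t$ and all $\rho\in(0,1]$,*
$$\mathbb P(X_B\ge t)\le\exp\!\big(C\rho^2\ell^d+C\rho\sqrt{\ell^d\log S}\big)\;\mathbb P\big(X_B\ge(1+\rho)t\big)+2S^{-10}.$$

*Proof.* Fix $\omega\in\Omega$ and a unit vector $f$. For $s\in[1,2]$, let $q(s)$ be the value of $Q(f)$ under the noise $s\omega$. By Taylor's theorem, $s\,\partial_s\Delta=\Delta+Z$, where $Z$ has zero row sums and entries bounded by $C\varepsilon^2\log S$. Differentiating (3) and using (2),
$$\begin{aligned}sq'(s)-q(s)&=-Q_0(f)+h^2\|\Delta f\|^2-2h\langle Af,Zf\rangle\\&\le-(h\kappa-C\varepsilon^2\log S)\mathcal D(f)+C\varepsilon^2\log S\sqrt{\mathcal D(f)}\ \le\ \theta .\end{aligned}$$
So $(q(s)+\theta)/s$ is nonincreasing. Minimizing over $f$ supported in $B$ gives $X_B(s\omega)\ge sX_B(\omega)$.

Now restrict to the $n\le C\ell^d$ coordinates on which $X_B$ depends. Let $\Gamma\subset\mathbb R^n$ be the set where $X_B\ge t$, the bounds defining $\Omega$ hold, and $\|\omega\|^2\le n+C\sqrt{\ell^d\log S}$. By (4), $\mathbb P(\Gamma)\ge\mathbb P(X_B\ge t)-2S^{-10}$. For $s=1+\rho$, we have $s\Gamma\subseteq\{X_B\ge st\}$ and
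$$\mathbb P(s\Gamma)=\int_\Gamma s^ne^{-(s^2-1)\|\omega\|^2/2}\,d\mathbb P\ \ge\ e^{-n\rho^2-C\rho\sqrt{\ell^d\log S}}\;\mathbb P(\Gamma).\qquad∎$$

Dilation is useful only when $X_B$ is positive and of order at least $\varepsilon^2$. The next lemma provides this.

**Lemma 7.** *There are constants $c_1,c_2>0$ such that, with probability $1-o(1)$, we have $\lambda_k\le1-\theta-c_1\varepsilon^2$ for all $k\le k_\ell:=\lceil c_2S/(\ell^d\log S)\rceil$.*

*Proof.* By connectedness, every state either has at least two actions or is adjacent to a state that does. Choose $cS$ states $x$ with at least two actions, at mutual distance greater than $4$, and a neighbour $y$ of each. The corresponding variables $w(y)$ are independent.

When the boundedly many coordinates affecting $w(y)$ lie in $[-1,1]$,
$$\partial w(y)/\partial\omega_{xy}=\varepsilon P(x,y)(1-P(x,y))\ge c\varepsilon.$$
Hence $\mathbb P(|w(y)|\ge c\varepsilon)\ge c$. By Hoeffding's inequality, $\|w\|^2\ge c\varepsilon^2S$ with probability $1-o(1)$. Assume this event and $\Omega$.

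Lemma 2 with $\chi=\mathbf 1$ gives $f$ with $|f|\le C$ and $Q(f)\le-c\varepsilon^2S$. By (9) and $\ell\ge C_2/\varepsilon$,
$$\sum_BQ(\chi_Bf)\le-c'\varepsilon^2S.$$
For small $c_1$, the boxes with $\lambda_B>1-2c_1\varepsilon^2$ contribute at least $-c'\varepsilon^2S/2$ to this sum. On $\Omega$, equations (2) and (3) give $Q(g)\ge-C\varepsilon^2\log S\,\|g\|^2$ for all $g$. So each remaining box contributes at least $-C\varepsilon^2\ell^d\log S$.

There are therefore at least $cS/(\ell^d\log S)$ boxes with $\lambda_B\le1-2c_1\varepsilon^2$, and $k_\ell$ of them share a colour. Finally, $\theta\le Cc_0^2\varepsilon^2\le c_1\varepsilon^2$. ∎

**Lemma 8.** *Let $k\le k_\ell$, $\delta\in(0,1)$ and $z=\varepsilon^{-4}\ell^{d-4}$. There is a deterministic level $E$ such that*
$$\mathbb P(\lambda_k\le E)\ge1-\delta,\qquad\sum_B\mathbb P(\lambda_B\le E+\eta)\le C_\delta\,k\exp\!\big(Cz+C\sqrt{z\log S}\big).$$

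*Proof.* Let $Y(t)$ count the boxes with $X_B\ge t$, and let $\nu(t)=\mathbb EY(t)$. The function $\nu$ is nonincreasing and left-continuous. Independence within each colour gives ${\rm Var}\,Y(t)\le J\nu(t)$. Put
$$K=4Jk/\delta,\qquad t=\inf\{t'\ge c_1\varepsilon^2:\nu(t')\le K\},\qquad E=1-\theta-t .$$

If $t=c_1\varepsilon^2$, the first claim is Lemma 7. Otherwise $\nu(t)\ge K$, and Chebyshev's inequality gives $Y(t)\ge K/2\ge Jk$ with probability at least $1-\delta$. Then $k$ of these boxes share a colour, so $\lambda_k\le E$.

For the second claim, take $\rho=4\eta/(c_1\varepsilon^2)$, which is at most $1$ for large $C_2$. Then $(1+\rho)(t-\eta)>t$, so $\nu((1+\rho)(t-\eta))\le K$. Also $\rho^2\ell^d\le Cz$. Apply Lemma 6 at $t-\eta$ and sum over the at most $CS$ boxes. ∎

Call $B$ a *well* if $\lambda_B\le E+\eta$, and let $U$ be the union of the wells.

**Lemma 9.** *Suppose $\lambda_k\le E$. Then $\|f_1\mathbf 1_U\|^2\ge3/4$. Moreover, if $W$ is the $C\ell\log S$-neighbourhood of $U$, then $\|f_i\mathbf 1_{W^c}\|\le S^{-2}$ for all $i\le k$.*

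*Proof.* By (9), $\sum_B(\lambda_B-\lambda_1)\|\chi_Bf_1\|^2\le\eta/4$. Every term is nonnegative, and $\lambda_B-\lambda_1>\eta$ unless $B$ is a well. This proves the first claim.

For the second we follow Agmon (1982). Let $\phi=e^{\beta\,{\rm dist}(\cdot,U)/\ell}-1$, with $\beta\in(0,1]$. Since $\phi$ vanishes on all wells, (9) gives
$$\langle\phi f_i,(H-\lambda_i)\phi f_i\rangle\ge\tfrac34\eta\|\phi f_i\|^2.$$
By (8), the left side is at most
$$C\beta^2\ell^{-2}\|(\phi+1)f_i\|^2\le2C\beta^2\ell^{-2}\big(\|\phi f_i\|^2+1\big).$$
For a small constant $\beta$, this forces $\|\phi f_i\|\le1$. Outside $W$ we have $\phi\ge S^2$. ∎

**Proof of Theorem 2.** Take $\ell=\ell_1$, so that $z=1/\log S$ and $\ell\ge C_2/\varepsilon$. If $\ell_1>L/10$, both claims are trivial. The second is also trivial if $k>k_\ell$. Otherwise, Lemma 8 and Markov's inequality show that, with probability at least $1-\delta/2$, we have $\lambda_k\le E$ and there are at most $C_\delta k$ wells.

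Applying this with $k=1$, Lemma 9 places three quarters of the squared norm of $f_1$ on $C_\delta\ell_1^d$ states. This proves the first claim, for all $k$.

Applying it with the given $k$, we get $|W|\le C_\delta k(\ell_1\log S)^d$. The second claim follows from
$$\|\Pi_{F_k}V\|\le\|V\mathbf 1_W\|+\sqrt k\,S^{-2}\|V\|\le\big(\sqrt{|W|}+1\big)\|V\|_\infty .\qquad∎$$

**Proof of Theorem 1(b).** We take $k=1$ and use two scales, $\ell_1$ and
$$\ell_2=(\tau\varepsilon^4\log S)^{-1/(4-d)},$$
where $\tau\in(0,1]$ will depend on $a$. Both scales are admissible. Indeed, $\varepsilon\ell_2\ge c_0^{-1/3}\ge C_2$, and $N\ge S^a$ implies $\ell_2\le\ell_1\le L/10$ for large $S$.

At scale $\ell_2$ we have $z=\tau\log S$. For small $\tau$, Lemma 8 bounds the expected number of wells at this scale by $C_\delta S^{a/4}$. There are $n_2\ge cS/\ell_2^d\ge c_aS^a$ small boxes, all translates of one another. So each is a well with the same probability $p\le C_\delta S^{a/4}/n_2$.

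Consider pairs of small boxes that meet a common large box and are at distance greater than $2$ from each other. By independence, the probability that some such pair consists of two wells is at most
$$Cn_2(\ell_1/\ell_2)^dp^2\le C_{a,\delta}(\log S)^{6}S^{-a/2}=o(1).$$
If there is no such pair, each large box meets at most $J$ small wells.

Let $U_1$ and $U_2$ be the unions of the wells at the two scales. With probability at least $1-\delta$, the event just described holds, there are at most $C_\delta$ large wells, and Lemma 9 applies at both scales. Then
$$|U_1\cap U_2|\le C_\delta\ell_2^d,\qquad\|f_1\mathbf 1_{U_1\cap U_2}\|^2\ge\tfrac12 .$$
Hence $d_{\rm eff}(F_1)\ge c_\delta S/\ell_2^d\ge c_{a,\delta}N$. The theorem follows because $d_{\rm eff}(F_k)\ge\max\{k,d_{\rm eff}(F_1)\}$. ∎

## B PROOFS FOR SECTION 4

**Proof of Theorem 3.** We have
$$\Psi\,{\rm diag}(m)^{-1}\Psi^\top=(1-\gamma)^{-2}H_m^{-1},$$
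so $\tilde F_k$ consists of the lowest $k$ eigenvectors of $H_m$. Since $A\mathbf 1=\mathbf 1$ and $m=A^{-\top}\mathbf 1$, we have $H_m\mathbf 1=\mathbf 1$. At most $(2t+1)^d$ states can reach a given state in $t$ steps, so
$$1-\gamma\le m(x)\le(1-\gamma)\sum_{t\ge0}\gamma^t(2t+1)^d\le C .$$
Lemma 3 therefore applies with $u=\mathbf 1$, $E=1$ and $\eta=0$. Part (iii) gives $d_{\rm eff}(\tilde F_k)\le Ck$. Part (i) shows that the lowest eigenvector is constant, and that the $(k+1)$-st eigenvalue is at least $1+ck^{2/d}L^{-2}$.

The assumption on $r$ gives $\|P^tr-r\|_\infty\le t/L$. Hence $\|V-r/(1-\gamma)\|_\infty\le C/L$, and so $\mathcal D(V)\le CS/L^2$. Using part (i) once more,
$$\|V-\Pi_{\tilde F_k}V\|^2\le\frac{\langle V,(H_m-I)V\rangle}{ck^{2/d}L^{-2}}\le CSk^{-2/d}.\qquad∎$$
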